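# Stationary points of ℓ₁₋₂-minimization: an exact criterion, finite convergence and the optimal order of cumulative coherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most recovery guarantees for ℓ₁₋₂-minimization concern a global minimizer, whereas algorithms find stationary points. For every real matrix with nonzero columns and noiseless data, we prove that three statements are equivalent: each $s$-sparse signal is the only stationary point of its problem; an explicit null space inequality holds; the difference-of-convex algorithm recovers each $s$-sparse signal from every starting point within $s+1$ steps. The number $s+1$ is optimal. For normalized columns, the least integer $t$ such that the cumulative coherence condition $\mu_1(t)<1$ guarantees these statements is $2s+[\sqrt s]$, where $[\sqrt s]$ is the integer nearest to $\sqrt s$. Under that condition three steps suffice, and for infinitely many $s$ two do not. The positive results are stable under noise and for approximately sparse signals.

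**Keywords:** ℓ₁₋₂-minimization, Cumulative coherence, Stationary point, Difference-of-convex algorithm, Stable recovery

## 1 Introduction

Compressed sensing aims to recover a sparse vector $x\in\mathbb R^n$ from $y=Ax+e$, where $A\in\mathbb R^{m\times n}$ and $\|e\|_2\le\epsilon$. Finding the sparsest solution is NP-hard, so the number of nonzero entries is usually replaced by the ℓ₁-norm or by a nonconvex penalty [4]. A popular choice is $R(z)=\|z\|_1-\|z\|_2$. It gives the models

$$\min_z R(z)\quad\text{subject to}\quad\|Az-y\|_2\le\epsilon,\tag{1}$$

$$\min_z R(z)+\frac1{2\lambda}\|Az-y\|_2^2,\qquad\lambda>0.\tag{2}$$

The standard solver is the difference-of-convex algorithm (DCA) [17]. Put $u(z)=z/\|z\|_2$ and $u(0)=0$. Given $z^{j-1}$, the DCA takes as $z^j$ any exact solution of the convex problem obtained from (1) or (2) by replacing $R(z)$ with

$$\|z\|_1-\langle u(z^{j-1}),z\rangle.\tag{3}$$

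Global minimizers are known to recover sparse signals under restricted isometry conditions [17], and under mutual coherence below about $1/(2s+\sqrt{2s})$ [14]. Bi and Tang [1] gave a necessary and sufficient recovery condition. Tran and Webster [12] showed that the ℓ₁ null space property suffices in the noiseless case. Xie, Liang, Zhang and Xie [16], whose paper is our starting point, carried the cumulative coherence analysis of [7,13] over to model (1). Each of their two conditions implies $\mu_1(2s-1)\le1-1/\sqrt s$.

However, computing a global minimizer is NP-hard in general [10], and the general convergence theory of the DCA only provides stationary limit points [17]. Recent work [6,15] studies global convergence for model (2) and thresholding methods with continuation. Guarantees for all stationary points are known for separable weakly convex penalties [8], and sharp landscape thresholds are known for the factored matrix Lasso [9]. To our knowledge, no exact condition for the absence of spurious stationary points of (1) was available, nor a sharp bound on the number of DCA steps.

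In this paper we obtain both. In the noiseless case, the exact condition for all $s$-sparse signals is

$$\|h_S\|_1<\|h_{S^c}\|_1-\|h_{S^c}\|_2\qquad\text{for all }h\in\ker A\setminus\{0\},\ |S|\le s.\tag{4}$$

If (4) fails, the DCA can stay at a wrong point forever. If it holds, the DCA finds the signal from any start in at most $s+1$ steps, however small the margin in (4) is. We also prove a version for each sign pattern.

We then determine how much incoherence (4) requires. Throughout the paper,

$$d=\tfrac12+\sqrt{s+\tfrac14},\qquad t_s=2s+d-1.$$

Thus $d^2=s+d$ and $\lceil t_s\rceil=2s+[\sqrt s]$. The condition $\mu_1(t_s)<1$ implies (4) and stable recovery in three steps. No integer order below $\lceil t_s\rceil$ implies (4).

The proofs in [16] rest on the inequality $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1+\|h\|_2$ for the error $h$. This inequality also holds after any single DCA step for (1), so arguments based only on it are confined to the range where one step is enough. Our argument instead follows the set of coordinates on which an iterate has the wrong sign.

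Section 2 contains definitions and lemmas, Section 3 the main results, and Section 4 the conclusion.

**Notations:** We assume $1\le s\le n$ and that the columns $A_i$ of $A$ are nonzero. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. The vector $x_{\max(s)}$ keeps $s$ entries of largest modulus, and $\sigma_s(x)_1=\|x-x_{\max(s)}\|_1$. The coordinate vectors are $e_i$. We use repeatedly that $R(z)$ is nonnegative and nondecreasing in each $|z_i|$.

## 2 Preliminary

**Definition 1** Let $A$ have ℓ₂-normalized columns. For real $t>0$, its cumulative coherence is

$$\mu_1(t)=\max_i\max\Big\{\sum_{j\ne i}\omega_j|\langle A_i,A_j\rangle|:\ 0\le\omega_j\le1,\ \sum_j\omega_j\le t\Big\}.$$

For integer $t\le n-1$ this is the usual function [13], and $\mu_1(1)$ is the mutual coherence. Rescaling $\omega$ shows that

$$\mu_1(t)\le\mu_1(t')\le\frac{t'}{t}\mu_1(t)\qquad(t\le t').\tag{5}$$

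**Definition 2** A vector $w$ is a *successor* of $z$ if one DCA step can lead from $z$ to $w$. A vector is *stationary* if it is its own successor.

For $z\ne0$, stationarity is the usual first-order condition. Every local minimizer is stationary, since the convex function (3) majorizes $R$ and agrees with it at $z^{j-1}$. Successors exist. Indeed, a recession direction $g$ of the convex problem satisfies $Ag=0$ and $\|g\|_1\le\|g\|_2$, so it is 1-sparse and hence zero.

**Definition 3** A *sign pattern* is a vector $\xi\in\{-1,0,1\}^n$ with at most $s$ nonzero entries. Given $\xi$, put

$$K_\xi=\{(c_i\xi_i)_i:\ c_i\ge0\},\qquad F(v)=\{i:\ \xi_iv_i<0\},$$

$$\Delta_\xi(h)=R(h_{F(h)^c})-\|h_{F(h)}\|_1.$$

The function $\Delta_\xi$ is continuous and positively homogeneous. Condition (4) says exactly that $\Delta_\xi>0$ on $\ker A\setminus\{0\}$ for every sign pattern $\xi$.

For index sets $D\subset G$, write

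$$E_{G,D}(h)=\|h_{G^c}\|_1-\|h_G\|_1-\|h_{D\cup G^c}\|_2.$$

Given $x$, $\xi$ and $\tau\ge0$, let $\sigma$ be the ℓ₁-norm of $x$ outside $\operatorname{supp}\xi$, and define the error level

$$\nu=2\sigma+2\tau\epsilon\ \text{ for model (1)},\qquad\nu=2\sigma+\frac{(\lambda\tau+\epsilon)^2}{4\lambda}\ \text{ for model (2)}.\tag{6}$$

The first lemma describes one DCA step.

**Lemma 1** *Suppose that $\xi_ix_i\ge0$ for all $i$ and $\|y-Ax\|_2\le\epsilon$. Let $w$ be a successor of $z$, and put*

$$h=w-x,\qquad B=F(w),\qquad G=F(h)\setminus B,\qquad D=F(z)\cap G.$$

*Then $B\subset F(h)$, and*

$$\|x_{F(w)}\|_2\le\|h_B\|_1,\qquad\|h_D\|_2\le\|x_{F(z)}\|_2,\tag{7}$$

$$E_{G,D}(h)+\tau\|Ah\|_2\le\nu.\tag{8}$$

**Proof:** For $i\in B$ we have $\xi_ih_i=\xi_iw_i-|x_i|<-|x_i|$. For $i\in G$ we have $-|x_i|\le\xi_ih_i<0$. This proves $B\subset F(h)$ and (7).

Let $\ell$ be the right derivative of $r\mapsto\|w-rh\|_1$ at $0$. Coordinate $i$ contributes $-|h_i|$ if $w_ih_i>0$, and $|h_i|$ otherwise. If $i\in\operatorname{supp}\xi\setminus G$ and $h_i\ne0$, then $w_ih_i>0$. If $i\notin\operatorname{supp}\xi$ and $w_ih_i\le0$, then $w_i$ lies between $0$ and $x_i$, so $|h_i|\le|x_i|$. Hence

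$$\ell\le\|h_G\|_1-\|h_{G^c}\|_1+2\sigma.$$

For $i\in G\setminus D$ we have $\xi_iz_i\ge0>\xi_ih_i$, so $u(z)_ih_i\le0$. Therefore $\langle u(z),h\rangle\le\|h_{D\cup G^c}\|_2$, and

$$\ell+\langle u(z),h\rangle\le2\sigma-E_{G,D}(h).$$

In model (1), $x$ is feasible, so optimality of $w$ makes the left side nonnegative. Since $\|Ah\|_2\le2\epsilon$, (8) follows. In model (2), optimality shows that the left side is at least

$$\lambda^{-1}\langle Aw-y,Ah\rangle\ge\lambda^{-1}(\|Ah\|_2^2-\epsilon\|Ah\|_2).$$

Now (8) follows from $(\lambda\tau+\epsilon)r-r^2\le(\lambda\tau+\epsilon)^2/4$. □

The next lemma is an elementary version, for nonnegative numbers, of the bounds on geometrically decreasing subset sums used in fractional optimization [11].

**Lemma 2** *A sequence of positive subset sums of $s$ nonnegative numbers, in which each term is at most half the preceding one, has at most $s$ terms.*

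**Proof:** Order the numbers as $a_1\le\dots\le a_s$, and put $P_i=a_1+\dots+a_i$ and $P_0=0$. A subset sum $v\in(P_{i-1},P_i]$ uses an index at least $i$. Thus $v\ge a_i$ and $2v>P_i$. Each of these $s$ intervals therefore contains at most one term. □

The last lemma extends the classical estimate $\|h\|_\infty\le\|h\|_1/(1+1/\mu_1(1))$ for null vectors [3,5].

**Lemma 3** *Let $A$ have normalized columns and $\mu_1(t)\le1-\eta$, where $\eta>0$. For every $h$ there are $\theta\ge0$ and a decomposition $h=p+q$ with $|h_i|=|p_i|+|q_i|$ and*

$$\|q\|_\infty\le\theta,\qquad\|q\|_1=(t+1)\theta,\qquad\|p\|_2\le\frac{\sqrt2}{\eta}\|Ah\|_2.$$

**Proof:** Let $\theta$ be the largest nonnegative solution of $\sum_i\min(|h_i|,\theta)=(t+1)\theta$. Put $q_i=\operatorname{sign}(h_i)\min(|h_i|,\theta)$, $p=h-q$ and $T=\operatorname{supp}p$. The left side of the equation has right slope $|T|$ at $\theta$, so maximality gives $|T|<t+1$. For $i\in T$,

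$$\theta+|p_i|\le|\langle A_i,Ah\rangle|+\sum_{j\ne i}|\langle A_i,A_j\rangle|(|q_j|+|p_j|).$$

Since $\sum_{j\ne i}|q_j|=t\theta$, the terms containing $q$ contribute at most $\mu_1(t)\theta\le\theta$. The symmetric matrix on $T$ with zero diagonal and off-diagonal entries $|\langle A_i,A_j\rangle|$ has row sums at most $1-\eta$. Its operator norm is therefore at most $1-\eta$, and the column submatrix $A_T$ has operator norm at most $\sqrt2$. Hence $\|p\|_2\le\sqrt2\|Ah\|_2+(1-\eta)\|p\|_2$. □

## 3 Main result

We begin with stable recovery for general matrices. Neither the rate nor the number of steps in Theorem 1 depends on the constants in its hypothesis.

**Theorem 1** *Let $\xi$ be a sign pattern, and suppose that for some $\kappa>0$ and $\tau\ge0$,*

$$\Delta_\xi(h)\ge\kappa\|h\|_2-\tau\|Ah\|_2\qquad\text{for all }h\in\mathbb R^n.\tag{9}$$

*Let $\xi_ix_i\ge0$ for all $i$, let $\|y-Ax\|_2\le\epsilon$, and define $\nu$ by (6). In either model, every stationary point $z$ satisfies $\|z-x\|_2\le\nu/\kappa$. From any $z^0\in\mathbb R^n$, the DCA iterates satisfy*

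$$\kappa\|z^j-x\|_2\le3^{-(j-1)/2}\|x\|_2+4\nu\qquad(j\ge1),$$

$$\kappa\|z^j-x\|_2\le9\nu\qquad(j\ge s+1).$$

**Proof:** Use the notation of Lemma 1, with $\beta=\|h_B\|_1$ and $\varphi=\|h_D\|_2$. Since $F(h)$ is the disjoint union of $G$ and $B$,

$$E_{G,D}(h)\ge\Delta_\xi(h)+2\beta-\sqrt{\varphi^2+\beta^2}.$$

Thus (8) and (9) give

$$\kappa\|h\|_2+2\beta-\sqrt{\varphi^2+\beta^2}\le\nu.\tag{10}$$

In particular, $\kappa\|h\|_2\le\varphi+\nu$. At a stationary point we may take $w=z$. Then $D=\varnothing$, which proves the first claim.

If $\beta=\varphi/\sqrt3+r$ with $r>0$, then $\sqrt{\varphi^2+\beta^2}\le2\varphi/\sqrt3+r$, and (10) gives $r\le\nu$. So in all cases $\beta\le\varphi/\sqrt3+\nu$. Put $f_j=\|x_{F(z^j)}\|_2$. By (7),

$$f_j\le f_{j-1}/\sqrt3+\nu,\qquad\kappa\|z^j-x\|_2\le f_{j-1}+\nu.\tag{11}$$

Induction gives $f_j\le3^{-j/2}\|x\|_2+3\nu$, and the second claim follows.

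By (11), the bound $f_j\le8\nu$ persists once it holds. Suppose that $f_s>8\nu$. Then $f_0,\dots,f_s$ all exceed $8\nu$, and

$$f_j^2\le\Big(\frac1{\sqrt3}+\frac18\Big)^2f_{j-1}^2<\frac12f_{j-1}^2\qquad(1\le j\le s).$$

So $f_0^2,\dots,f_s^2$ are $s+1$ positive subset sums of the numbers $x_i^2$, $i\in\operatorname{supp}\xi$, each less than half the preceding one. This contradicts Lemma 2. Hence $f_j\le8\nu$ for $j\ge s$, and (11) proves the last claim. □

In the noiseless case Theorem 1 has a converse.

**Theorem 2** *Consider model (1) with $\epsilon=0$ and $y=Ax$. For each sign pattern $\xi$, the following are equivalent.*

*(a) $\Delta_\xi(h)>0$ for all $h\in\ker A\setminus\{0\}$.*

*(b) Inequality (9) holds for some $\kappa>0$ and $\tau\ge0$.*

*(c) For every $x\in K_\xi$, every DCA run satisfies $z^j=x$ for all $j\ge s+1$.*

*(d) Every $x\in K_\xi$ is the only stationary point of its problem.*

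*In particular, (c) and (d) hold for all $s$-sparse $x$ if and only if (4) holds. If $\Delta_\xi(h)<0$ for some $h\in\ker A$, then for some $x\in K_\xi$ there is a local minimizer different from $x$.*

**Proof:** (a)⇒(b). By compactness, $\Delta_\xi$ is at least some $\kappa>0$ on a relatively open subset of the unit sphere containing all unit null vectors. On the rest of the sphere, $\Delta_\xi$ is bounded and $\|Ah\|_2$ is bounded away from zero. A sufficiently large $\tau$ gives (9).

(b)⇒(c). Apply Theorem 1 with $\nu=0$.

(c)⇒(d). A stationary point generates a constant run, so it equals $x$. Also $x$ is stationary, because $z^{s+1}=z^{s+2}=x$.

(d)⇒(a). Suppose that (a) fails. If some nonzero null vector has $R(h_{F(h)^c})=0$, take $x=-h_{F(h)}\in K_\xi$. Then $x+h$ is feasible and $R(x+h)=0$, so it is a global minimizer different from $x$.

Otherwise the maximum

$$\rho=\max_{h\in\ker A\setminus\{0\}}\frac{\|h_{F(h)}\|_1}{R(h_{F(h)^c})}$$

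is attained, and $\rho\ge1$. Take a maximizer $h$, and put

$$P=F(h),\qquad x=-h_P\in K_\xi,\qquad z=h_{P^c}\ne0.$$

Then $z$ is feasible, $z\ne x$ and $\|x\|_1=\rho R(z)$. Let $w$ be feasible and close to $z$. The null vector $g=w-x$ is close to $h$, so $F(g)\supset P$. Therefore

$$\rho R(z)-\|w_P\|_1\le\|g_P\|_1\le\|g_{F(g)}\|_1\le\rho R(g_{F(g)^c})\le\rho R(w_{P^c}).$$

Since $u(z)$ vanishes on $P$,

$$\|w\|_1-\langle u(z),w\rangle\ge\|w_P\|_1+R(w_{P^c})\ge R(z)+(1-1/\rho)\|w_P\|_1.$$

Thus $z$ is a local, and hence global, solution of its convex subproblem. So $z$ is stationary and (d) fails.

Finally, if $\Delta_\xi$ takes a negative value on $\ker A$, then $\rho>1$. For feasible $w$ near $z$,

$$R(w)\ge R(z)+(1-1/\rho)\|w_P\|_1-\frac{\|w_P\|_2^2}{2\|w_{P^c}\|_2}\ge R(z).\qquad\square$$

The number of steps in Theorem 2 cannot be reduced.

**Theorem 3** *For every $s$ there are a matrix satisfying (4), an $s$-sparse $x$ and a starting point such that the DCA for (1), with $\epsilon=0$ and $y=Ax$, has $z^s\ne x$.*

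**Proof:** Put $\gamma_0=1$. For $k=1,\dots,s$ define

$$x_k=\gamma_{k-1}^2/32,\qquad c_k=\gamma_{k-1}x_k/8,\qquad\gamma_k=c_k/4,$$

except that $\gamma_s=0$. Let $g^k=-x_ke_k-\gamma_ke_{k+1}\in\mathbb R^s$ and $M_k=\|g^k\|_1+c_k$. Coordinates with indices $0$ or $s+1$ are ignored for vectors in $\mathbb R^s$.

Append $s$ blocks of $L$ coordinates each, on which $x$ is zero. Extend $g^k$ to a vector $h^k$ equal to $M_k/L$ on block $k$ and zero on the other blocks. Take $A$ with $\ker A=\operatorname{span}(h^1,\dots,h^s)$.

Let $h=\sum_jr_jh^j$. Its ℓ₁-norm on the blocks exceeds that on the first $s$ coordinates by at least $\sum_jc_j|r_j|$. Its ℓ₂-norm on the blocks is $O(L^{-1/2})\|r\|_1$. Hence, for $|S|\le s$,

$$R(h_{S^c})-\|h_S\|_1\ge\sum_jc_j|r_j|-O(L^{-1/2})\|r\|_1,$$

with constants depending only on $s$. For large $L$, (4) holds and the columns of $A$ are nonzero.

Start from $z^0=-e_1$. We show by induction that $z^k=x+h^k$ for $1\le k\le s$, provided $L$ is large. Let $v\in\mathbb R^s$ be the limit of the first $s$ coordinates of $u(z^{k-1})$ as $L\to\infty$. For $k=1$ it is $-e_1$. For $k>1$ it is the normalization of $x+g^{k-1}$, whose norm lies in $[\gamma_{k-1}/2,1]$. Thus

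$$v_k\le-\gamma_{k-1}/2,\qquad v_{k-1}=0,\qquad v_{k+1}\le\gamma_k/16,\qquad v_i\ge0\ \ (i\ne k).$$

Put $a_j=\langle v,g^j\rangle$. Then $c_k+2\gamma_k<4c_k-\gamma_k\le a_k\le x_k$. Define $\pi\in\mathbb R^s$ by

$$\pi_k=1-\frac{a_k-c_k-2\gamma_k}{x_k}\in(0,1),\qquad\pi_{k+1}=-1,\qquad\pi_i=1\ \text{ otherwise}.$$

We claim that

$$\langle\pi,g^k\rangle-a_k=-M_k,\qquad|\langle\pi,g^j\rangle-a_j|<M_j\quad(j\ne k).\tag{12}$$

The equality is the definition of $\pi_k$. The lower bounds follow from $\langle\pi,g^j\rangle\ge-\|g^j\|_1$, since $a_{k-1}\le\gamma_{k-1}<c_{k-1}$ and $a_j\le0$ for $j\notin\{k-1,k\}$. For the upper bounds, note that $v_i\le\pi_i$ unless $i=k+1$. So only $j=k+1$ needs checking, and there $(1+v_{k+1})x_{k+1}<M_{k+1}$.

For large $L$, (12) and $\pi_k\in(0,1)$ remain true when each $a_j$ is replaced by $\langle u(z^{k-1}),h^j\rangle$, also in the definition of $\pi_k$. Up to a constant, the function (3) at $x+\sum_jr_jh^j$ is then

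$$\Big\|x+\sum_jr_jg^j\Big\|_1+\sum_j(M_j|r_j|-a_jr_j).$$

By $\|\pi\|_\infty\le1$ and (12), this is at least $\langle\pi,x\rangle$, with equality at $r=e_k$. Equality requires $r_j=0$ for $j\ne k$. Since $|\pi_k|<1$, it also requires coordinate $k$ to vanish, so $r_k=1$. Hence $z^k=x+h^k$. □

We now turn to cumulative coherence. The following lemma gives (9), and it also controls every step in which the number of wrong signs does not fall sharply.

**Lemma 4** *Let $A$ have normalized columns and $\alpha=\mu_1(t_s)<1$. Put*

$$\kappa=\frac{(1-\alpha)\sqrt s}{3},\qquad\tau=\frac{7\sqrt s}{1-\alpha}.\tag{13}$$

*Let $G$ and $B$ be disjoint with $|G|+|B|\le s$, and let $D\subset G$ satisfy $|D|\le2d|B|$. Then for all $h$,*

$$E_{G,D}(h)-\|h_B\|_1\ge\kappa\|h\|_2-\tau\|Ah\|_2.$$

**Proof:** Put $\eta=(1-\alpha)/2$ and $t=(1+\eta)t_s$. By (5), $\mu_1(t)\le1-\eta$. Write $h=p+q$ as in Lemma 3. Denote the left side of the claim by $J(h)$. Then $J(h)\ge J(p)+J(q)$, and

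$$J(p)\ge-\|p_{G\cup B}\|_1-\|p_D\|_2\ge-2\sqrt s\,\|p\|_2.$$

We next show that $J(q)\ge\kappa\|q\|_2$. This is clear if $\theta=0$. Otherwise put $b=|B|$ and $M=\|q_{G^c}\|_1/\theta$. Then

$$M\ge t+1-(s-b)=d^2+b+\eta t_s,\qquad J(q)\ge\theta\big(M-s-\sqrt{M+|D|}\big).$$

At $M=d^2+b$ the last bracket is nonnegative, because $d^2-s=d$ and $d^2+b+|D|\le(d+b)^2$. From there on its derivative is at least $1-1/(2d)\ge2/3$. Hence $J(q)\ge\frac23\eta t_s\theta$. Since $t_s\ge2s$,

$$\|q\|_2\le\theta\sqrt{t+1}\le\theta\sqrt{2t_s}\le\theta t_s/\sqrt s.$$

This proves $J(q)\ge\kappa\|q\|_2$. Therefore $J(h)\ge\kappa\|h\|_2-\frac73\sqrt s\,\|p\|_2$. Lemma 3 and $14\sqrt2/3<7$ finish the proof. □

**Theorem 4** *Let $A$ have normalized columns and*

$$\alpha=\mu_1(t_s)<1.\tag{14}$$

*Let $x\in\mathbb R^n$ and $\|y-Ax\|_2\le\epsilon$, and put*

$$\mathcal E=\frac{6\,\sigma_s(x)_1}{(1-\alpha)\sqrt s}+\frac{42\,\epsilon}{(1-\alpha)^2}.$$

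*Every stationary point $z$ of (1) satisfies $\|z-x\|_2\le\mathcal E$. From any starting point, the DCA satisfies*

$$\|z^j-x\|_2\le4\mathcal E\qquad\text{for all }j\ge3.$$

*For model (2), the same holds with $\mathcal E$ replaced by $\nu/\kappa$, as given by (6) and (13) with $\sigma=\sigma_s(x)_1$.*

**Proof:** Take $\xi=\operatorname{sign}(x_{\max(s)})$. Lemma 4 with $G=F(h)$ and $B=D=\varnothing$ gives (9). For model (1) we have $\nu/\kappa=\mathcal E$. Theorem 1 now proves the claim about stationary points.

Let $b_j=|F(z^j)|$. Some $j\in\{1,2,3\}$ satisfies $b_{j-1}\le2d\,b_j$. Otherwise $b_2\ge1$, $b_1>2d$ and $b_0>4d^2>s$, which is impossible.

At that step, the sets of Lemma 1 satisfy $|D|\le b_{j-1}\le2d|B|$. Lemma 4, (7) and (8) give

$$\kappa\|z^j-x\|_2+f_j\le\nu.$$

By (11), $f_l\le3\nu$ and $\kappa\|z^l-x\|_2\le4\nu$ for all $l\ge j$. □

Setting the error terms to zero gives exact recovery.

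**Theorem 5** *Let $A$ have normalized columns and satisfy (14), as is the case if $\mu_1(2s+[\sqrt s])<1$. Let $x$ be $s$-sparse, $\epsilon=0$ and $y=Ax$. Then $x$ is the only stationary point of (1), and the DCA reaches it from any starting point in at most three steps.*

By (5), condition (14) follows from either of the bounds

$$\mu_1(1)<\frac1{t_s},\qquad\mu_1(2s-1)<\frac{2s-1}{t_s}=1-\frac1{2\sqrt s}+O\Big(\frac1s\Big).\tag{15}$$

Since $d\le\sqrt s+1$, we have $(2s-1)/t_s>1-1/\sqrt s$. Thus Theorem 4 covers every matrix admitted in [16].

To show that these bounds are sharp, we need a family of examples.

**Lemma 5** *Let $k\ge s+2$ be an integer, let $s+k-2<t\le s+k-1$, and put $a=(t-s+1)/k$. There is a matrix with normalized columns and mutual coherence $1/t$ whose kernel is spanned by*

$$v=(\underbrace{1,\dots,1}_{s},\underbrace{a,\dots,a}_{k}).$$

**Proof:** Put $c=(a-s/t)/((k-1)a)$. We have $(k-1)/k<a\le1$ and $(k-1)(k-2)\ge s$. These give $at\ge s$, so $c\ge0$. Also $a(t-k+1)\le s$, so $c\le1/t$.

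Let $\Gamma$ be symmetric with unit diagonal. For $i\ne j$, set $\Gamma_{ij}=-1/t$ if $\min(i,j)\le s$, and $\Gamma_{ij}=-c$ otherwise. Then $\Gamma v=0$, and hence

$$z^T\Gamma z=\sum_{i<j}|\Gamma_{ij}|\,v_iv_j\,(z_i/v_i-z_j/v_j)^2.$$

So $\Gamma$ is positive semidefinite with kernel spanned by $v$. Choose $A$ with $A^TA=\Gamma$. □

**Theorem 6** *Consider model (1) with $\epsilon=0$ and $y=Ax$. Put $k=\lceil d^2\rceil$ and $t_s^*=s-1+s\sqrt k/(\sqrt k-1)$. Then*

$$\max\{\lceil t_s\rceil-1,\ t_s-1/\sqrt s\}<t_s^*\le t_s,\tag{16}$$

*with $t_s^*=t_s$ when $d$ is an integer. Moreover:*

*(i) For every $t\in(\lceil t_s\rceil-1,t_s^*)$, there are a matrix with normalized columns and mutual coherence $1/t$, and an $s$-sparse $x$, for which (1) has a strict local minimizer that is not global. Its support is disjoint from that of $x$.*

*(ii) The least integer $t$ such that $\mu_1(t)<1$ always implies (4) is $2s+[\sqrt s]$.*

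*(iii) If $d\ge6$ is an integer, then two DCA steps do not always suffice under (14).*

**Proof:** Since $s=d(d-1)$ and $0\le\sqrt k-d<1/(2d)$,

$$0\le t_s-t_s^*=\frac{d(\sqrt k-d)}{\sqrt k-1}<\frac1{2(d-1)}\le\frac1{\sqrt s}.$$

Next, $k\ge s+2$ and $\lceil t_s\rceil=s+k-1$. The integer $l=k-1-s$ satisfies $1\le l<d$. So $l^2<s+l$, that is, $l^2\le k-2$. Thus $l\sqrt k<k-1$, which is equivalent to $t_s^*>s+k-2$. This proves (16).

(i) Take the matrix of Lemma 5. Let $S=\{1,\dots,s\}$, $x=-v_S$ and $z=v_{S^c}$. The inequality $t<t_s^*$ says that

$$R(z)=a(k-\sqrt k)<s.$$

The feasible set is the line $x+rv$, and $z$ corresponds to $r=1$. At that point the left and right derivatives of $R(x+rv)$ are $R(z)-s<0$ and $R(z)+s>0$. So $z$ is a strict local minimizer. It is not global, because

$$R(z)>k-\sqrt k-1\ge s-1\ge R(x).$$

(ii) The matrix in (i) violates (4), and it has $\mu_1(t')\le t'/t<1$ for all $t'\le\lceil t_s\rceil-1$. Theorems 5 and 2 show that the order $\lceil t_s\rceil=2s+[\sqrt s]$ suffices.

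(iii) Apply Lemma 5 with $k=d^2+1$ instead, and with $t$ slightly larger than $t_s$. Then (14) holds. Let $x$ have entries $-1,\dots,-1,-\zeta$ on the first $s$ coordinates and zeros elsewhere, with $\zeta>0$ small. The convex function $\|x+rv\|_1$ has slopes

$$ka-s\ \text{ on }(0,\zeta),\qquad ka-s+2\ \text{ on }(\zeta,1),\qquad ka+s\ \text{ on }(1,\infty).$$

As $t\downarrow t_s$, we have $ka-s\to d$ and $ka^2\to d^2-1+1/(d^2+1)$.

Start from $z^0=v$. For $d\ge6$ we have $2d^2-d-1>(d+2)^2$. So $\langle u(z^0),v\rangle=\sqrt{s+ka^2}$ lies strictly between the second and third slopes, and $z^1=x+v$. As $t\downarrow t_s$ and $\zeta\downarrow0$,

$$\langle u(z^1),v\rangle=\frac{ka^2+1-\zeta}{\sqrt{ka^2+(1-\zeta)^2}}\longrightarrow\sqrt{d^2+\frac1{d^2+1}}\in(d,d+2).$$

So this number lies strictly between the first two slopes, and $z^2=x+\zeta v\ne x$. □

Part (i) also shows that $t_s$ cannot be replaced in (14) or (15) by any real number below $t_s^*$. These bounds are therefore exactly optimal when $s$ is a product of two consecutive integers. For every $s$, the value $t_s$ is within $1/\sqrt s$ of the optimum.

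Theorems 1 and 2 also apply beyond the range of coherence conditions. Let $\delta_{2s}$ be the least $\delta$ such that $\big|\|Az\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all $2s$-sparse $z$. The next proof uses the averaging method of Cai and Zhang [2].

**Theorem 7** *If $\delta_{2s}<(1+d^4/s^2)^{-1/2}$, then (4) holds.*

**Proof:** Suppose that (4) fails for $h$. We may take $S$ to index its $s$ largest entries. Put $\theta=\|h_S\|_1/s$, $M=\|h_{S^c}\|_1/\theta$ and $c=d^2/s>1$. Then $M-\sqrt M\le s$, so $M\le d^2$.

Thus $\|h_{S^c}\|_\infty\le c\theta$ and $\|h_{S^c}\|_1\le sc\theta$. The polytope defined by these two bounds has $s$-sparse vertices. So $h_{S^c}=\mathbb Eg$ for a random $s$-sparse $g$ supported in $S^c$, with $\|g\|_2\le c\|h_S\|_2$. Since $Ah=0$,

$$\mathbb E\|A(rh_S+g)\|_2^2=(r^2-2r)\|Ah_S\|_2^2+\mathbb E\|Ag\|_2^2.$$

This has the same value at $r=1+\omega$ and $r=1-\omega$, where $\omega=\sqrt{1+c^2}$. Apply the lower isometry bound to the first value and the upper bound to the second. The result is $2\omega\le\delta_{2s}(1+\omega^2+c^2)$, that is, $\delta_{2s}\ge1/\omega$. This is a contradiction. □

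The bound in Theorem 7 exceeds $1/3$ for all $s$. It therefore holds with high probability for suitably scaled Gaussian matrices with $m\ge Cs\log(en/s)$ rows, where $C$ is an absolute constant [4]. As $s\to\infty$ the bound tends to $1/\sqrt2$. This limit is optimal, because (4) implies the ℓ₁ null space property, for which $1/\sqrt2$ is the sharp limit [2].

## 4 Conclusion

For noiseless ℓ₁₋₂-minimization, condition (4) gives a dichotomy. Either some $s$-sparse signal has a spurious stationary point, or the DCA recovers every $s$-sparse signal from every start by solving at most $s+1$ linear programs. The optimal integer order of cumulative coherence for the second alternative is $2s+[\sqrt s]$. Under $\mu_1(2s+[\sqrt s])<1$, three convex programs give exact recovery without noise and stable recovery with noise.

Condition (4) is stronger than the ℓ₁ null space property. These results therefore do not claim a larger recovery range than ℓ₁-minimization. They identify exactly when the success of the noiseless ℓ₁₋₂ algorithm on all $s$-sparse signals is independent of its initialization.
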